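# On the Limits of Quantum Tunneling Walks in Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Su, and Li introduced the quantum tunneling walk (QTW) and asked whether negative curvature can produce an exponential quantum-classical separation. We answer this in the query model, for complete simply connected manifolds of fixed dimension. Suppose that the sectional curvature lies in $[-1,-\kappa^2]$. A QTW with a bounded Lipschitz potential, a known localized initial state, and parameters polynomial in $n$ can be simulated with $\exp(O(\kappa^{-1}\log^2 n))$ classical queries. Conversely, for every small $\kappa$ we construct such a manifold in dimension four, with landscapes on which QTW finds a target minimum in time $\mathrm{poly}(1/\kappa)$ while classical algorithms need $\exp(\Omega(1/\kappa))$ queries. We also obtain a separation of $\mathrm{poly}(n)$ versus $\exp(n^{\Omega(1)})$ on one fixed four-manifold with curvature in $[-1,0)$. On hyperbolic space, the worst-case classical cost is $n^{\Theta(\log n)}$.

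## 1 Introduction

Many optimization problems are posed on curved spaces. Negative curvature makes the volume of a ball grow exponentially with its radius, which obstructs classical acceleration even for convex objectives [HM21, CB22]. It is therefore a natural place to look for quantum speedups.

The quantum tunneling walk of Liu, Su, and Li [LSL23] starts from the local ground state of one well of $f$, evolves it under
$$H=-h^2\Delta+f,$$
and measures the position at a random time. Their separation from classical algorithms uses Euclidean space of growing dimension and an initial state that carries information about the target. The later (sub)exponential separation for continuous optimization [LWWZ25], built on [GHV21], needs no such state. It still uses growing dimension, and its Hamiltonian depends on time. On the classical side, path-integral methods match the scaling of tunneling in certain settings, without ruling out an advantage in general [SHO+26].

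The discussion in [LSL23] proposes negative curvature as another possible source of exponential separations. We read this in the Riemannian sense and fix the dimension, so that any large speedup must come from the geometry.

**Question 1.1.** *Can QTW be exponentially faster than every classical algorithm on a negatively curved space of fixed dimension?*

**Question 1.2.** *Which geometric quantity limits the speedup?*

**Contributions.** We work on Hadamard manifolds, that is, complete simply connected manifolds of nonpositive curvature. A QTW has *size* $n$ if it starts in a unit ball and $n$ bounds its duration, its energy, $1/h$, and the height and Lipschitz constant of $f$ (Definition 2.1). Our examples concern the following case of the main problem of [LSL23], made precise in Definition 2.2.

**Main Problem.** *Given one global minimum and its local ground state, find the well of the flattest global minimum.*

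**Theorem 1.1 (Separations).** *In each case below there is a family of landscapes on which a QTW of size $n$ solves the Main Problem with probability at least $1/n$. Any classical algorithm that succeeds with probability $2/3$ on the whole family needs the stated number of local queries.*

1. *For every sufficiently small $\kappa>0$, on a four-dimensional Hadamard manifold $X_\kappa$ with curvature in $[-1,-\kappa^2]$, and with $n=\kappa^{-O(1)}$: $\exp(\Omega(1/\kappa))$ queries.*
2. *For all large $n$, on one four-dimensional Hadamard manifold $X_*$ with curvature in $[-1,0)$: $\exp(n^{\Omega(1)})$ queries.*
3. *For all large $n$, on hyperbolic space $\mathbb H^d$ with fixed $d\ge2$: $\exp(\Omega(\log^2n))$ queries.*

The classical algorithm is allowed to know the initial wave function exactly. The next theorem shows that these examples leave little room for improvement.

**Theorem 1.2 (Classical simulation).** *Fix $d$, and let $X$ be a $d$-dimensional Hadamard manifold with curvature in $[-1,-\kappa^2]$, where $\kappa>0$. Given a description of the initial state, a classical algorithm can sample the output of any QTW of size $n$ on $X$, to total variation error $n^{-2}$, using*
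$$\exp\big(O(\kappa^{-1}\log^2n)\big)$$
*evaluations of $f$. The implied constant depends only on $d$.*

Case 1 matches this exponent up to a factor $\log^2(1/\kappa)$. Case 3 matches it up to a constant.

**Main Message.** *On negatively curved Hadamard manifolds of fixed dimension, the query speedup of QTW is limited by the ratio of the extreme curvatures. A bounded ratio permits only a quasi-polynomial speedup. In dimension four, the speedup can be exponential in the square root of the ratio.*

The geometry behind this contrast is related to the dichotomy of [HMT22] between spaces such as $\mathbb H^d$ and $\mathbb H^2\times\mathbb H^2$. Other borrowed tools are credited where they are used.

**Organization.** Section 2 fixes the model. Sections 3 and 4 prove Theorems 1.2 and 1.1, respectively, and Section 5 lists open questions. Technical proofs are in Appendices A and B.

## 2 Preliminaries

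### 2.1 Notations

Constants may depend on $d$, and $\mathrm{poly}(n)$ means at most $n^{O(1)}$. We take $n$ sufficiently large throughout. Norms are $\ell^2$, $L^2$, or operator norms. Inner products are antilinear in the first argument. We count only queries to $f$. The manifold is known and all other computation is free.

### 2.2 Classical preparations

A *local query* returns $f$ and all its derivatives at a point. Let $\mathrm R$ denote randomized query complexity with error $1/3$.

Let $\mathsf H$ be the normalized Hadamard transform on $q$ bits, with $q$ even. For sign vectors $\alpha,\beta$ of length $2^q$, *extremal Forrelation* is the partial function
$$g(\alpha,\beta)=\langle0|\mathsf H\,\mathrm{diag}(\beta)\,\mathsf H\,\mathrm{diag}(\alpha)\,\mathsf H|0\rangle,$$
promised to equal $\pm1$. Under the promise, the displayed product maps $|0\rangle$ to $g(\alpha,\beta)|0\rangle$. We use three known results.

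- **(F1)** $\mathrm R(g)=\tilde\Omega(2^{q/4})$ [GS25, Theorem 1.4].
- **(F2)** Partial Boolean functions satisfy $\mathrm R(g_1\circ g_2)=\Omega\big(\mathrm R(g_1)\sqrt{\mathrm R(g_2)}\big)$ [GLSS18, Corollary 1, with error reduction].
- **(F3)** There is $c>0$ such that, for any partial Boolean $g_1$, an algorithm with at most $cs\,\mathrm R(g_1)$ queries computes $s$ instances of $g_1$ with worst-case success probability below $(5/8)^s$ [Dru12, Theorem 1.2 and Section 1.2].

### 2.3 Quantum preparations

**Definition 2.1.** A *QTW of size $n$* consists of:

- an $n$-Lipschitz function $f:X\to[0,n]$;
- parameters $h\in[1/n,1]$ and $\tau\in(0,n]$;
- a unit vector $\Phi_0$, supported in a ball $B(o,1)$, with $\langle\Phi_0,H\Phi_0\rangle\le n$.

Its output is a sample from $|e^{-itH}\Phi_0|^2$, with $t$ uniform in $[0,\tau]$.

Such a walk costs $\mathrm{poly}(n)$ quantum evaluation queries, by Lemma 3.1 below and Hamiltonian simulation [LW18].

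**Definition 2.2.** An instance of the *Main Problem* is a smooth $f:X\to[0,1]$ together with finitely many disjoint balls $\Omega_j=B(x_j,r/3)$. The set $\{f<1\}$ consists of one smaller concentric ball in each $\Omega_j$. The only critical point in that ball is $x_j$, and $f(x_j)=0$.

The Hessians at the $x_j$ are the same positive multiple of the metric, except at one point $x_*\ne x_0$, where the multiple is smaller. The state $\Phi_0$ is the Dirichlet ground state of $H$ on $\Omega_0$. Given $h$, the balls, and $f|_{\Omega_0}$, the task is to output a point of $\Omega_*$.

## 3 Classical Simulation of Quantum Tunneling Walks

We discretize the walk, delete a few random couplings to expose a hierarchy, and estimate resolvents along that hierarchy.

### 3.1 From the manifold to a tree of bags

**Lemma 3.1 (Discretization).** *Consider a QTW of size $n$ on a Hadamard manifold with curvature at least $-1$. There are $s,\delta\ge1/\mathrm{poly}(n)$ with the following property. Take a maximal $\delta$-separated set of sites, and let $P$ project onto functions constant on its Voronoi cells. In the basis of normalized cell indicators, there is a matrix*
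$$M=\mathrm{diag}\big(1/s+f(x)\big)-W$$
*with $\|e^{-itH}\Phi_0-e^{-itM}P\Phi_0\|\le n^{-3}$ for $0\le t\le n$. The matrix $W$ is symmetric, entrywise nonnegative, and independent of $f$. It has norm at most $1/s$ and couples only sites at distance at most $1$.*

In $\mathbb R^d$ with fixed $d$, only polynomially many sites are within reach of the walk, so this lemma already gives a polynomial simulation. In negative curvature there can be exponentially many.

A *tree of bags of width $m$* is a rooted tree in which each node has at most $m$ children and holds a bag of at most $m$ sites. The bags partition the sites and may be empty. A pair of sites is *cut* if their nodes are neither equal nor adjacent.

**Lemma 3.2 (Random hierarchy).** *Let the curvature lie in $[-1,-\kappa^2]$, and let $0<p<1/2$. Any $\delta$-separated set, with $\delta\le1$, has a random tree of bags of width $\delta^{-d}\exp(O(\kappa^{-1}\log(1/p)))$ such that:*

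- *the root holds all sites in $B(o,2)$;*
- *each pair at distance at most $1$ is cut with probability at most $p$.*

### 3.2 Simulation on a tree of bags

**Proposition 3.1.** *Consider a known tree of bags of depth at most $n$ and width $m\ge n$. Let $A$ be Hermitian, with $\|A\|\le1$ and zero entries on cut pairs. For a known unit vector $x$ on the root bag and $0\le t\le n$, one can sample from $|e^{-itA}x|^2$ to total variation error $1/n$ with $m^{O(\log n)}$ queries to entries of $A$.*

Write $A^v$ for the restriction of $A$ to the subtree at $v$. Let $G_v(z)$ be the $(v,v)$ block of $(z-A^v)^{-1}$. Block elimination gives the recursion familiar from localization theory [AAT73]:
$$G_v^{-1}=z-A_{vv}-\sum_{c\text{ child of }v}A_{vc}G_cA_{cv}.\tag{1}$$
The next lemma shows that approximate solutions of (1) suffice both to sample from the resolvent and to square their own error.

**Lemma 3.3 (Sampling and error squaring).** *Let $0<\eta\le1/2$, $\operatorname{Im}z\ge\eta$, $|z|\le1/\eta$, and $\epsilon\le\eta^3/38$. Suppose a subroutine returns fixed matrices $\hat G_v$ with $\|\hat G_v-G_v(z)\|\le\epsilon$ for all $v$.*

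1. *For each unit vector $x$ on a bag $v$, there are a vector $\psi$ and a distribution $\mu$ on the subtree at $v$ such that*
$$\|\psi-(z-A^v)^{-1}x\|\le38\epsilon\eta^{-4},\qquad \mu(u)\ge\eta^2\|\psi_u\|^2/4.$$
*Sampling from $\mu$, or computing $\mu(u)$ and $\psi_u$, takes $\mathrm{poly}(m)$ calls and queries.*
2. *With $\mathrm{poly}(m,1/\epsilon,\log(1/\beta))$ calls and queries, one can estimate $G_v(z)$ to error $1500\epsilon^2\eta^{-7}$, with failure probability at most $\beta$.*

To prove Proposition 3.1, we spend the precision gained in part 2 on analytic continuation toward the real axis. This is repeated for $O(\log n)$ rounds (Appendix A.4).

### 3.3 Proof of Theorem 1.2

Draw $t$ and apply Lemmas 3.1 and 3.2. Let $W'$ be the part of $W$ on cut pairs. Since $W$ is nonnegative, expanding the square gives, for every fixed unit vector $\psi$,
$$\mathbb E\|W'\psi\|^2\le p\,\big\|W|\psi|\big\|^2\le p/s^2,$$
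where $|\psi|$ is the entrywise modulus. Apply Duhamel's formula along the uncut evolution. It shows that deleting $W'$ changes the state by at most $n\sqrt p/s$ in expectation.

Choose $p=s^2n^{-8}$. The width is then $m=\exp(O(\kappa^{-1}\log n))$.

The remaining matrix has norm at most $n+2/s$. By the Taylor expansion of its exponential, truncating the tree at depth $\mathrm{poly}(n)$ changes the state by at most $n^{-3}$. Rescale the matrix, normalize $P\Phi_0$, and apply Proposition 3.1 with $n$ replaced by a suitable polynomial. Output a uniform point of the sampled cell.

The total variation error is $O(n^{-3})$, and each matrix entry costs at most one evaluation of $f$. The number of evaluations is $m^{O(\log n)}$. ∎

## 4 Separations Between Quantum Tunneling Walks and Classical Algorithms

### 4.1 The manifolds

Let $\mathsf g$ be the product metric on $\mathbb H^2\times\mathbb H^2$, and let $\rho$ be the distance from a base point. Define
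$$X_\kappa=\Big(\{\rho<1/\kappa\},\ \frac{4\,\mathsf g}{(1-\kappa^2\rho^2)^2}\Big),\qquad X_*=\big(\mathbb H^2\times\mathbb H^2,\ 9(1+\rho^2)\,\mathsf g\big).$$
The first is the Poincaré ball construction, with $\mathsf g$ in place of the Euclidean metric.

**Lemma 4.1.** *For $0<\kappa\le1/2$, $X_\kappa$ is a Hadamard manifold with curvature in $[-1,-\kappa^2]$. The manifold $X_*$ is Hadamard, with curvature in $[-1,0)$.*

### 4.2 Classical lower bound

A position in a hyperbolic plane can encode a stack of bits, with pushing and popping as moves of bounded length. Two planes encode two stacks, and hence a tape.

**Definition 4.1.** A *$p$-stack circuit* of size $n$ and height $\ell\le n$ acts on the span of the *configurations*, which are $p$-tuples of binary strings of length at most $\ell$. It has $L\le n$ layers $U_1,\dots,U_L$, subject to three rules.

- Each layer is a direct sum of signs $(\pm1)$, $2\times2$ swaps, and $2\times2$ Hadamard matrices.
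- The two configurations in a block become equal after at most $2\log_2n$ trailing bits are deleted from each string.
- The input $\xi$ enters only through the signs, each of which is a constant or one input bit.

On every promised input, the circuit must map a fixed starting configuration to a single configuration $y(\xi)$, up to sign. It is *$Q$-hard* if every randomized algorithm with at most $Q$ queries outputs $y(\xi)$ with worst-case probability at most $1/Q$.

**Lemma 4.2.** *For large even $q$ there are:*

1. *a two-stack circuit of size $\mathrm{poly}(q)$ and height $2q$ that is $2^{\Omega(q)}$-hard;*
2. *a one-stack circuit of size $2^{O(q)}$ that is $2^{\Omega(q^2)}$-hard.*

### 4.3 Quantum upper bound

**Proposition 4.1 (Circuits as landscapes).** *Take a $p$-stack circuit of size $n$ and height $\ell$. If $p=1$, let $X=\mathbb H^d$ with $d\ge2$. If $p=2$, let $X=X_*$, or $X=X_\kappa$ with $\kappa\le c_0/\ell$ for a small constant $c_0>0$. There are instances $f_\xi$ of the Main Problem on $X$, with $h$, $\tau$, and the balls independent of $\xi$, such that:*

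1. *The QTW has size $\mathrm{poly}(n)$ and lands in $\Omega_*$ with probability at least $1/n$.*
2. *The point $x_*$ determines $y(\xi)$.*
3. *Outside a compact subset of $\Omega_*$, $f_\xi$ equals a function $f^0_\xi$ whose local queries can each be answered from $O(1)$ input bits. The restriction $f_\xi|_{\Omega_0}$ depends on $O(1)$ input bits.*

**Remark 4.1.** The particle has energy below $1/2$ and the wells are separated by a plateau of height $1$, so all transport is by tunneling. The landscapes have superpolynomially many wells, each of radius proportional to $h$. They are not obtained by fixing $f$ and letting $h\to0$. The target's Hessian differs from the others by an inverse-polynomial fraction.

### 4.4 Proof of Theorem 1.1

Apply Proposition 4.1 to a $Q$-hard circuit. Suppose a classical algorithm solves the resulting Main Problem with $T$ queries, and run it on $f^0_\xi$ instead of $f_\xi$.

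The two runs agree until the first query in $\Omega_*$. Hence, with probability at least $2/3$, either a query or the output lies in $\Omega_*$. Choosing one of these $T+1$ points at random yields $y(\xi)$ with probability at least $2/(3(T+1))$. This uses $O(T+1)$ input queries, so $T+1=\Omega(Q)$.

For case 1, use Lemma 4.2(1) with $q=\Theta(1/\kappa)$ and $2q\le c_0/\kappa$. For case 2, use it with $q=n^{\Theta(1)}$. For case 3, use Lemma 4.2(2) with $q=\Theta(\log n)$. ∎

## 5 Discussion

Negative curvature supports polynomial-versus-exponential separations in fixed dimension. On Hadamard manifolds, it does so only when the curvature ratio is unbounded. Three questions remain.

- What is the exact power of $\log n$ in Theorem 1.2 when $\kappa$ is small?
- Is the cost $\exp(\Omega(1/\kappa))$ possible in dimension two or three?
- Can the separations be realized by tunneling between a bounded number of wells?

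## A Technical Details for the Classical Simulation

### A.1 Proof of Lemma 3.1

**Bounding the kinetic energy.** Put $T=-h^2\Delta$, $S=e^{-sT}$, $K=(I-S)/s$, and $H'=K+f$. The inequalities $u/(1+u)\le1-e^{-u}\le u$ give
$$\|(K+1)^{-1}-(T+1)^{-1}\|\le s.$$
Let $R=(H+1)^{-1}$ and $R'=(H'+1)^{-1}$. Both $(T+1)R$ and $R'(K+1)$ have norm at most $n+1$. Hence $\|R-R'\|\le s(n+1)^2$.

Duhamel's formula bounds $\|R'(e^{-itH'}-e^{-itH})R\|$ by $t\|R-R'\|$. Commuting the left resolvent through the two exponentials gives
$$\|(e^{-itH'}-e^{-itH})R^2\|\le(t+2)\,s\,(n+1)^2.$$
The component of $\Phi_0$ at energies above $\Lambda$ has norm at most $\sqrt{n/\Lambda}$. The two evolutions of $\Phi_0$ therefore differ by at most
$$2\sqrt{n/\Lambda}+(\Lambda+1)^2(n+2)^3s.$$
Take $\Lambda=n^9$ and $s=n^{-25}$, so that this is $O(n^{-4})$.

**Passing to cells.** The Poincaré inequality on balls of radius $\delta$, which have bounded overlap, gives $\|(I-P)u\|\le C\delta\|\nabla u\|$. Also $\|\nabla S\|\le n/\sqrt s$ and $\|\nabla\Phi_0\|\le n^{3/2}$.

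Thus replacing $S$ by $PSP$ changes $H'$ by $O(n\delta s^{-3/2})$. Replacing $f$ by its values at the sites changes $H'$ by at most $n\delta$. The resulting operator preserves the range of $P$.

Finally, delete the entries of $PSP$ between sites more than $1$ apart. The standard heat kernel tail bound under bounded curvature puts mass $O(s^2)$ beyond distance $1/2$ at times up to $s$. By the Schur test, the deletion changes the Hamiltonian by $O(s)$.

Let $W$ be the remaining part of $PSP/s$, and take $\delta=n^{-45}$. Duhamel's formula completes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $\Lambda=C\kappa^{-1}\log(1/p)$ for a large constant $C$. Let $S_j$ be the sphere of radius $j\Lambda$ about $o$, and let $\pi_j$ be radial projection onto it.

Suppose $x,y$ have radius at least $(j+1)\Lambda$ and are at distance at most $2$. The geodesic between them stays at radius at least $(j+1)\Lambda-1$. Rauch comparison gives
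$$\operatorname{dist}(\pi_jx,\pi_jy)\le\frac{2\sinh(\kappa j\Lambda)}{\sinh(\kappa((j+1)\Lambda-1))}\le2e^{-\kappa(\Lambda-1)}=:\gamma.\tag{2}$$

We partition each sphere by the random-radius method of [CKR05]. Fix an ordered maximal $1$-separated set $N_j\subset S_j$, with $N_0=\{o\}$. Draw independent uniform radii $\varrho_j\in[1,2]$. For $y\in S_j$, let $\sigma_j(y)$ be the first point of $N_j$ within distance $\varrho_j$ of $y$.

If $\sigma_j(y)\ne\sigma_j(y')$, then $\varrho_j$ lies between the distances of some net point from $y$ and from $y'$. By volume comparison there are only $O(1)$ candidate net points. Therefore
$$\Pr[\sigma_j(y)\ne\sigma_j(y')]=O(\operatorname{dist}(y,y')).\tag{3}$$

The nodes of the tree are the points of $\bigcup_jN_j$. The parent of $a\in N_{j+1}$ is $\sigma_j(\pi_ja)$. A site $x$ with radius in $[(j+1)\Lambda,(j+2)\Lambda)$ has *level* $j$ and goes in the bag of $\sigma_j(\pi_jx)$. Sites of radius below $\Lambda$ have level $0$ and go in the root.

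Consider sites $x,y$ at distance at most $1$. If their levels agree, (2) and (3) show that they share a bag except with probability $O(\gamma)$.

Otherwise, say their levels are $j+1$ and $j$. Condition on $\varrho_{j+1}$, and let $a$ be the node of $x$. Apply (2) to the pairs $(a,\pi_{j+1}x)$ and $(x,y)$ to get $\operatorname{dist}(\pi_ja,\pi_jy)\le2\gamma$. By (3), the parent of $a$ holds $y$ except with probability $O(\gamma)$. For large $C$, both probabilities are at most $p$.

The bag and the children of a node lie within distance $2\Lambda+2$ of it. That ball has volume $e^{O(\Lambda)}$, which gives the stated width. ∎

### A.3 Proof of Lemma 3.3

Define the defect in (1) by
$$D_v=\hat G_v^{-1}-\Big(z-A_{vv}-\sum_cA_{vc}\hat G_cA_{cv}\Big).$$
For any matrices $Y_c$, we have $\|\sum_cA_{vc}Y_cA_{cv}\|\le\max_c\|Y_c\|$. So (1) gives $\|G_v^{-1}\|\le3/\eta$. It follows that $\hat G_v$ is invertible and
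$$\|D_v\|\le19\epsilon/\eta^2\le\eta/2.$$

On the subtree at $v$, put $D=\bigoplus_uD_u$, $R=(z-A^v)^{-1}$, and $\hat R=(z+D-A^v)^{-1}$. Then $\|\hat R\|\le2/\eta$ and $\|R-\hat R\|\le38\epsilon\eta^{-4}$.

The matrices $\hat G_u$ solve the elimination recursion for $z+D-A^v$ exactly. Writing $u'$ for the parent of $u$, we obtain
$$\hat R_{vv}=\hat G_v,\qquad \hat R_{uv}=\hat G_uA_{uu'}\hat R_{u'v},\qquad \hat R_{vu}=\hat R_{vu'}A_{u'u}\hat G_u.\tag{4}$$

**Part 1.** Let $\psi=\hat Rx$, $x_v=x$, and $x_u=A_{uu'}\psi_{u'}$ for $u\ne v$. Then
$$x_u=(z+D_u-A_{uu})\psi_u-\sum_cA_{uc}\psi_c.$$
Define the flux $J_u=\operatorname{Im}\langle\psi_u,x_u\rangle$. Taking the inner product with $\psi_u$ gives
$$J_u=a_u+\sum_cJ_c,\qquad a_u:=\operatorname{Im}\langle\psi_u,(z+D_u)\psi_u\rangle\ge\tfrac\eta2\|\psi_u\|^2.$$
All fluxes are therefore nonnegative, and $0<J_v\le2/\eta$.

Descend from $v$. At $u$, stop with probability $a_u/J_u$, and move to the child $c$ with probability $J_c/J_u$. The probabilities telescope, so the descent stops at $u$ with probability
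$$\mu(u)=a_u/J_v\ge\eta^2\|\psi_u\|^2/4.$$
By (4), only the nodes on the path and their children need to be accessed.

**Part 2.** We have $R=\hat R+\hat RD\hat R+\hat RDRD\hat R$. The last term has norm at most $1444\epsilon^2\eta^{-7}$.

For $u\sim\mu$, the vector $Y=\hat R_{vu}D_u\psi_u/\mu(u)$ has mean $(\hat RD\hat R)_{vv}x$. Its second moment satisfies
$$\mathbb E\|Y\|^2\le4\eta^{-2}\|D\|^2\sum_u\|\hat R_{vu}\|_{\mathrm F}^2\le4m/\eta^2,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Let $x$ range over a basis of the bag and apply median-of-means to each entry. This estimates $(\hat RD\hat R)_{vv}$ to operator norm $\epsilon^2$ within the stated cost. Adding $\hat G_v$ gives the claim. ∎

### A.4 Proof of Proposition 3.1

Let $\eta=n^{-C}$ with $C$ a large constant, and let $\epsilon=\eta^{40}$. Put
$$z(\zeta)=6i\,\frac{1+\zeta}{1-\zeta}.$$
On the unit disk, $\operatorname{Im}z\ge3(1-|\zeta|)$ and $|z|\le12/(1-|\zeta|)$. By Cauchy's estimate, the $k$th Taylor coefficient of $G_v(z(\zeta))$ has norm at most $k+1$.

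**Computing the resolvents.** Set $\rho_0=1/2$ and $\rho_{j+1}=\rho_j^{3/4}$. Stop at the first $J$ with $\rho_J\ge1-12\eta$, so that $J=O(\log n)$. Round $j$ will provide, on demand for any $v$, a function within $\epsilon$ of $G_v(z(\zeta))$ on $|\zeta|\le\rho_j$.

In round $0$ we have $|z|\ge2$. The Neumann series, truncated after $O(\log(1/\epsilon))$ terms, suffices. It costs $m^{O(\log n)}$ queries.

For round $j+1$, write $\rho=\rho_j$ and $\rho'=\rho_{j+1}$. Let $K$ be the least integer with $\rho^K\le\epsilon^2$, so that $K\le\eta^{-2}$. Apply Lemma 3.3(2) at the $K$ points $\zeta=\rho e^{2\pi il/K}$, using round $j$ as the subroutine. Interpolate the results by a polynomial of degree below $K$.

On $|\zeta|\le\rho'$, the estimation errors contribute at most
$$K\cdot1500\epsilon^2\eta^{-7}(\rho'/\rho)^{K-1}\le1500\eta^{-9}\epsilon^{3/2}.$$
Exact interpolation replaces $\zeta^k$ by $\rho^{k-k'}\zeta^{k'}$, where $k'=k\bmod K$. Since $1-\rho'\ge9\eta$, its error is at most
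$$2\sum_{k\ge K}(k+1)\rho'^k\le\eta^{-4}\epsilon^{3/2}.$$
The two errors sum to less than $\epsilon$, as required.

Give every pair $(v,j)$ its own random seed, reused on repeated calls. There are at most $m^{n+1}$ nodes. So $\log(1/\beta)=\mathrm{poly}(m)$ suffices to make all estimates in all rounds correct with probability $1-n^{-3}$. Each round multiplies the cost of a call by $\mathrm{poly}(m)$. A call to round $J$ therefore costs $m^{O(\log n)}$.

**Sampling.** The Fourier transform of the Poisson kernel gives
$$e^{-itA}=\frac{e^{t/n}}{2\pi i}\int_{\mathbb R}e^{-it\lambda}\Big[(\lambda-\tfrac in-A)^{-1}-(\lambda+\tfrac in-A)^{-1}\Big]\,d\lambda.$$
Truncate at $|\lambda|=n^3$ and take a Riemann sum. This approximates $e^{-itA}$ to error $O(n^{-3})$ by $\sum_lc_l(z_l-A)^{-1}$. The number of terms, $\sum_l|c_l|$, and all $|z_l|$ are $\mathrm{poly}(n)$.

For large $C$, round $J$ covers every $z_l$ in the upper half-plane, and Lemma 3.3 applies there. The lower half-plane is handled by running the same procedure on $-A$.

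Lemma 3.3(1) now gives vectors $\psi^{(l)}$ and distributions $\mu_l$. The vector $\varphi=\sum_lc_l\psi^{(l)}$ is within $O(n^{-3})$ of $e^{-itA}x$. Choose $l$ uniformly, draw a node from $\mu_l$, and choose a uniform site of its bag. By Cauchy–Schwarz, the resulting distribution $\nu$ satisfies $\nu(i)\ge|\varphi_i|^2/\mathrm{poly}(m)$.

Both $\nu(i)$ and $\varphi_i$ can be computed with $\mathrm{poly}(m)$ calls. Rejection sampling, as in [Tan19], therefore draws from $|\varphi|^2/\|\varphi\|^2$ within $\mathrm{poly}(m)$ trials, except with probability $n^{-3}$. ∎

## B Technical Details for the Separations

### B.1 Proof of Lemma 4.1

Both manifolds are diffeomorphic to $\mathbb R^4$. Both metrics have the form $e^{2u(\rho)}\mathsf g$. They are complete because $\int e^u\,d\rho$ diverges.

Take a plane $\sigma$ with $\mathsf g$-curvature $K\in[-1,0]$. Its new curvature is
$$K'=e^{-2u}\big(K-\operatorname{tr}_\sigma\nabla^2u+\|du|_\sigma\|^2-\|du\|^2\big).$$
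Hessian comparison and the inequality $\coth\rho-1/\rho\le1$ give
$$\nabla^2\rho=(\mathsf g-d\rho^2)/\rho+Z,\qquad 0\le Z\le\mathsf g.$$
Hence
$$K'=K_0+e^{-2u}(K-u'\operatorname{tr}_\sigma Z).$$
Here $K_0$ is the curvature of the metric $e^{2u(|x|)}dx^2$ on a plane at the same radius and the same angle to the radial direction.

For $X_\kappa$ we have $K_0=-\kappa^2$, $e^{-2u}\le1/4$, and $0\le e^{-2u}u'\le\kappa/2$. Thus $-(\kappa+\frac12)^2\le K'\le-\kappa^2$.

For $X_*$ we have $u'=\rho/(1+\rho^2)\le1/2$. With $\omega=\|d\rho|_\sigma\|^2\in[0,1]$,
$$-e^{2u}K_0=\omega u''+(2-\omega)\frac{u'}\rho+(1-\omega)u'^2\in\Big[\frac2{(1+\rho^2)^2},\frac94\Big].$$
Since $e^{-2u}\le1/9$, we get $-1\le K'<0$. All bounds extend to $\rho=0$ by continuity. ∎

### B.2 Proof of Lemma 4.2

**Part 1.** Use a register of $q$ work bits and $q$ answer bits. Keep a prefix of the register on one stack, and the reversed suffix on the other. Moving the dividing point by one place is a layer of swaps. A Hadamard gate on the top bit is one layer, and so is any diagonal matrix of signs.

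The input consists of $q$ instances of $g$. To process instance $i$, first apply a Hadamard gate to answer bit $i$. Then apply $\mathsf H\,\mathrm{diag}(\beta)\,\mathsf H\,\mathrm{diag}(\alpha)\,\mathsf H$ to the work bits. Here $(\alpha,\beta)$ is instance $i$ when the answer bit is $1$, and a fixed instance of value $+1$ otherwise. A second Hadamard gate records the answer exactly, and the work bits are back at zero.

Hardness follows from (F1) and (F3).

**Part 2.** We recurse as in recursive Fourier sampling [BV97]. Take a tree whose children are labeled $0$, $1$, $*$, $(1,x)$, and $(2,x)$, for $x\in\{0,1\}^q$. Encode each label by $q+2$ bits.

An *evaluation tree* uses only the labels $(1,x)$ and $(2,x)$, and carries input signs at its leaves. The value of an internal node is $g$ applied to the values of its children. Let $P_0$ apply the leaf signs. Define $P_j$ by performing the following steps at all nodes $v$ of height $j$ in parallel.

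1. Swap $v$ with its child $(1,0)$.
2. Apply $\mathsf H$ to the children $(1,\cdot)$, then $P_{j-1}$, then $\mathsf H$ again.
3. Swap each child $(1,x)$ with $(2,x)$.
4. Apply $P_{j-1}$, then apply $\mathsf H$ to the children $(2,\cdot)$.
5. Swap the child $(2,0)$ with $v$.

By induction, $P_j$ multiplies $|v\rangle$ by the value of $v$. The circuit $P_q$ has $O(q2^q)$ layers. By (F1) and (F2), the value at height $q$ has randomized query complexity $2^{\Omega(q^2)}$.

The input consists of $q^2$ instances of this composed function. For every $u\in\{0,1\}^{i-1}$, place an evaluation tree for instance $i$ at the child $u*$.

Start at the root. In stage $i$, apply a Hadamard block to each pair $(u,u*)$, then $P_q$, then the Hadamard blocks again. Finally, swap $u$ with $u0$ and $u*$ with $u1$. This appends the $i$th answer to $u$.

Every block joins siblings or a parent and child, and the strings have length $O(q^3)$. Hardness follows from (F3). ∎

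### B.3 Proof of Proposition 4.1

#### Step 1: A clock Hamiltonian

Use Feynman's clock [Fey85] with the perfect-transfer weights of [CDEL04]:
$$A=\sum_{t=1}^L\sqrt{t(L+1-t)}\,\big(U_t\otimes|t\rangle\langle t-1|+U_t^{\top}\otimes|t-1\rangle\langle t|\big).$$
Its graph is bipartite, has degree at most four, and does not depend on $\xi$. Call its vertex set $V$. The edge weights have modulus in $[1/2,n]$.

On the span of the successive states of the computation, $A$ acts as the sum of $L$ Pauli $X$ operators on the symmetric subspace. Hence $e^{-isA}$ carries the vertex $(\text{start},0)$ to $(y(\xi),L)$ with amplitude of modulus $|\sin s|^L$.

#### Step 2: Drawing the graph

Use upper half-plane coordinates on each $\mathbb H^2$. For $\mathbb H^d$, work in a totally geodesic plane. Assign to a string $u$ the box
$$[0.u,\ 0.u+2^{-|u|}]\times[2^{-|u|-1},\ 2^{-|u|}],$$
where $0.u$ is read in binary. These boxes are congruent and have disjoint interiors. Each touches the box of its parent string.

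A vertex receives the product of the boxes of its strings. An edge receives the smallest coordinate box containing those of its endpoints, which has diameter $O(\log n)$.

All boxes lie within distance $O(\ell)$ of a base point in the box of the empty configuration. For $X_\kappa$ they therefore lie in $\{\rho\le1/(2\kappa)\}$ when $c_0$ is small. On the boxes, the conformal factors of $X_\kappa$ and $X_*$ lie between $1$ and $\mathrm{poly}(n)$ and have bounded logarithmic gradient.

Choose coordinate values one at a time. Each vertex gets its coordinates from the middle thirds of its box, and each edge gets $O(1)$ *fresh* values from its box. Only $\mathrm{poly}(n)$ vertices and edges lie within distance $O(\log n)$ of a given one. We can thus keep distinct nearby choices of each coordinate apart by a $1/\mathrm{poly}(n)$ fraction of the local box size. This remains possible when a value must lie in a prescribed third of a vertex box.

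*The case $p=1$.* Give the edges at each vertex distinct directions among left, right, up, and down. Draw each edge with four or five alternating horizontal and vertical segments. The end segments leave their vertices in the assigned directions, and the other segments lie on fresh lines.

All unwanted intersections are then transversal crossings away from bends and vertices. Surround each crossing by a much smaller coordinate square, producing a $3\times3$ grid.

*The case $p=2$.* Properly color the edges by $\mathbb Z_4$, using König's theorem. An edge of color $i$ starts at its endpoint with even clock value. It changes coordinates $i,i+1,i+2,i+3$ in turn to fresh values. It then changes them, in the same order, to those of its other endpoint.

There are no unwanted intersections. Indeed, any two segments have at least two coordinates that are constant on both. For different edges, agreement in all of these is possible only if both segments are among the first two from a common endpoint. A first and a second segment disagree in the latter's fresh coordinate. Two second segments could agree only if their colors satisfied both $i=j+1$ and $j=i+1$, which is impossible in $\mathbb Z_4$. Within one edge, segments $a$ and $b\ge a+2$ disagree in the coordinate changed at step $a+1$, or at step $a+2$ when $b=a+5$.

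In both cases we obtain a graph $\Gamma$ whose vertices are $V$, the bends, and the grid points. Its edges are coordinate segments of bounded geodesic curvature, meeting at angles $\pi/2$ or $\pi$. For some $r_0\in[1/\mathrm{poly}(n),1]$, their lengths lie in $[r_0,\mathrm{poly}(n)]$, and disjoint segments are at least $r_0$ apart.

Set $r=r_0/n$. Place points $x_j$ at the vertices of $\Gamma$ and along its segments, and call consecutive points *linked*. Links touching $V$ get arclength $1.1r$. All others get arclength $(1+O(1/n))r$. Since $\sqrt2>1.4$, unlinked points are at least $1.4r$ apart.

Let $x_0$ and $x_*$ be the points of $(\text{start},0)$ and $(y(\xi),L)$. This gives property 2.

#### Step 3: Moving the input to the diagonal

We use subdivision and crossing gadgets in the spirit of [OT08]. Say that a real symmetric matrix $B$ on $V\sqcup W$ *extends* $A$ if
$$A=B_{VV}-B_{VW}B_{WW}^{-1}B_{WV},\qquad\|B\|,\ \|B_{WW}^{-1}\|\le\mathrm{poly}(n).$$
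By block inversion, a bounded number of successive extensions is an extension.

*Subdivision.* An edge of weight $\beta$, with $|\beta|\in[1/2,n]$, can be replaced by a path with any prescribed weights $-c_0,\dots,-c_m$, where $c_i\in[1/n,n]$ and $1\le m\le\mathrm{poly}(n)$.

To see this, let $J_0$ be the weighted Dirichlet Laplacian on the $m$ interior vertices, and put $\mathcal R=\sum_i1/c_i$. Then $\|J_0^{-1}\|\le\mathrm{poly}(n)$ and $(J_0^{-1})_{1m}=1/(c_0c_m\mathcal R)$. With interior block $J=J_0+\alpha e_1e_1^\top$, the effective edge weight is
$$-c_0c_m(J^{-1})_{1m}=-\frac1{\mathcal R\,\big(1+\alpha(J_0^{-1})_{11}\big)}.$$
Choose $\alpha$ to make this equal to $\beta$. Then $|\alpha|\le\mathrm{poly}(n)$, and the Sherman–Morrison formula gives $\|J^{-1}\|\le\mathrm{poly}(n)$. Cancel the induced diagonal terms by adjusting the diagonal at the endpoints.

*Crossing.* Two crossing edges of weight $-1$ can be replaced by the $3\times3$ grid with all weights $-1$. Their endpoints are the midpoints of its sides. Give the center diagonal entry $+1$ and the corners diagonal entry $-1$.

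Eliminating the center contributes $-1$ between every pair of midpoints. Eliminating the corners contributes $+1$ between adjacent midpoints. Only the two required edges remain, together with diagonal terms that we again cancel.

Now subdivide, with unit $c_i$, at the bends and at the boundaries of the squares. Then replace the crossings, and finally subdivide at the remaining points $x_j$. For any prescribed link weights $-c_{ij}$ with $c_{ij}\in[1/n,n]$, this gives an extension $B$ of $A$ whose off-diagonal entries are exactly those weights. If they are independent of $\xi$, each diagonal entry of $B$ depends on $O(1)$ input bits.

Let $B_\varepsilon$ be $B$ with the rows and the columns in $V$ each multiplied by $\varepsilon$. Define $\mathcal Jx=(x,-\varepsilon B_{WW}^{-1}B_{WV}x)$. Then $B_\varepsilon\mathcal Jx=(\varepsilon^2Ax,0)$, so
$$\|B_\varepsilon\mathcal J-\varepsilon^2\mathcal JA\|\le\varepsilon^3\mathrm{poly}(n).$$
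For unit $x$ supported on $V$ and $0\le s\le\pi$, Duhamel's formula gives
$$\|e^{-isB_\varepsilon/\varepsilon^2}x-e^{-isA}x\|\le\varepsilon\,\mathrm{poly}(n).\tag{5}$$

#### Step 4: The wells

Fix a smooth $w:[0,\infty)\to[0,1]$ with $w(s)=s^2$ near $0$, $w'>0$ on $(0,1)$, and $w=1$ on $[1,\infty)$. Fix a nonzero smooth bump $b\ge0$ supported in $(1/3,2/3)$.

By harmonic approximation, we can fix a large $\lambda$ with two properties. The Euclidean operator $-\Delta+w(|x|/\lambda)$ has ground energy $E<1/2$, and its second Neumann eigenvalue on $B(0,\lambda)$ exceeds $E$.

Choose small constants $\bar\theta>0$ and $\gamma\in(0,1/4)$ so that the following holds for $|\theta|\le2\bar\theta$. The profile $w+\theta b$ has positive derivative on $(0,1)$, and its second Neumann eigenvalue exceeds $E+2\gamma$.

Put
$$k=C_1\ln n,\qquad a=\sqrt{1-E},\qquad h=ar/k,\qquad\varepsilon=e^{-0.1k},$$
where $C_1$ is a large constant. Below, $\lesssim$ hides a power of $n$ whose exponent does not depend on $C_1$.

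Write $s_j=\operatorname{dist}(\cdot,x_j)$ and $d_{ij}=\operatorname{dist}(x_i,x_j)$. Define
$$b_j=b(s_j/\lambda h),\qquad v_j=1-w(s_j/\lambda h)-\theta_j^0b_j,\qquad H_j=-h^2\Delta+1-v_j.$$
We choose $|\theta^0_j|\le\bar\theta$ so that $H_j$ has ground energy exactly $E$. This is possible because the metric on $B(x_j,\sqrt h)$ is Euclidean up to a factor $1+O(h)$. By Dirichlet–Neumann bracketing, the energies at $\theta_j^0=\pm\bar\theta$ converge, uniformly in $j$, to their Euclidean values. These lie strictly on opposite sides of $E$.

Let $\phi_j>0$ be the normalized ground state of $H_j$. We claim that
$$\phi_j\le Ch^{-d/2}e^{-ks_j/r}\ \text{ everywhere},\qquad \phi_j\ge k^{-C}h^{-d/2}e^{-ks_j/r}\ \text{ where }s_j\le2r.\tag{6}$$
At least $1-E$ of the mass of $\phi_j$ lies in $B(x_j,\lambda h)$. Harnack's inequality therefore gives $\phi_j=\Theta(h^{-d/2})$ on that ball.

Outside the ball, $(-h^2\Delta+a^2)\phi_j=0$, and $0\le\Delta s_j\le(d-1)(1+1/s_j)$. Hence $e^{-as_j/h}$ is a supersolution and $s_j^{-(d-1)}e^{-(a/h+d-1)s_j}$ is a subsolution. The maximum principle proves (6).

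The tunneling amplitudes $t_{ij}=\langle\phi_i,v_i\phi_j\rangle$ are symmetric, because $H_i$ and $H_j$ share the eigenvalue $E$. Set $c_{ij}=e^{1.1k}t_{ij}$ on links touching $V$, and $c_{ij}=e^kt_{ij}$ on the other links. By (6), these numbers lie in $[1/n,n]$. They do not depend on $\xi$.

Let $B$ be the extension from Step 3 with these weights. Define
$$\theta_j=\frac{e^{-k}(B_\varepsilon)_{jj}}{\langle\phi_j,b_j\phi_j\rangle},\qquad f^0_\xi=1-\sum_jv_j+\sum_j\theta_jb_j.$$
The denominators are $\Theta(1)$, so $|\theta_j|\lesssim e^{-k}$.

To mark the target, fix a smooth $\chi$ that equals $s^2$ near $0$ and is supported in the interval where $w(s)=s^2$. Put
$$f_\xi=f^0_\xi-e^{-2k}\chi(s_*/\lambda h).$$
Every radial profile still has positive derivative on $(0,1)$. Thus $f_\xi$ satisfies Definition 2.2 and property 3.

#### Step 5: The interaction matrix

We follow the method of Helffer and Sjöstrand [HS84], with bounds independent of the number $N$ of wells (compare [Car90]). Let $F:\mathbb C^N\to L^2(X)$ send $e_j$ to $\phi_j$. We claim that
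$$\|F^*F-I\|\lesssim e^{-0.9k},\qquad\|(H-E)F\|\lesssim e^{-k},\qquad\|F^*(H-E)F-e^{-k}B_\varepsilon\|\lesssim e^{-1.4k}.\tag{7}$$

At most $e^{O(u)}$ wells lie within distance $ur$ of a given well, for $u\ge1$. Hence, for bounded $u$ and $k'\ge k/2$,
$$\sum_{j:\,d_{ij}\ge ur}e^{-k'd_{ij}/r}=O(e^{-k'u}).\tag{8}$$
By (6) and the triangle inequality, $\langle\phi_i,\phi_j\rangle=O(e^{-0.9kd_{ij}/r})$. The Schur test and (8) give the first bound in (7).

The marker has norm $O(e^{-2k})$, so we may omit it from the other two bounds. Then
$$(H-E)\phi_j=\sum_l\theta_lb_l\phi_j-\sum_{l\ne j}v_l\phi_j.$$
Let $Z_{lj}=e^{-kd_{lj}/r}$ for $l\ne j$, and $Z_{jj}=0$. By (8), $\|Z\|=O(e^{-k})$. For $l\ne j$, the norm of $\phi_j$ on $B(x_l,\lambda h)$ is $O(Z_{lj})$. These balls are disjoint, so the second bound follows.

The main terms of $F^*(H-E)F$ are $\theta_j\langle\phi_j,b_j\phi_j\rangle$ on the diagonal and $-t_{ij}$ off it. All other terms are bounded entrywise by a constant multiple of $Z^2+\max_l|\theta_l|\,Z$. By (8), the unlinked $t_{ij}$ contribute norm $O(e^{-1.4k})$. What remains is exactly $e^{-k}B_\varepsilon$. This proves (7).

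Let $\Pi$ be the spectral projection of $H$ below $E+\gamma$. Neumann bracketing along the boundaries of the wells gives $\operatorname{rank}\Pi\le N$. Also
$$\|(I-\Pi)F\|\le\|(H-E)F\|/\gamma\lesssim e^{-k}.$$
Therefore $\tilde F=\Pi F(F^*\Pi F)^{-1/2}$ is an isometry onto the range of $\Pi$. By (7),
$$\|\tilde F-F\|\lesssim e^{-0.9k},\qquad\|\tilde F^*(H-E)\tilde F-e^{-k}B_\varepsilon\|\lesssim e^{-1.4k}.\tag{9}$$

#### Step 6: Hitting the target

Cut off $\phi_0$ between radii $r/4$ and $r/3$. By (6), this trial function shows that the Dirichlet ground energy on $\Omega_0$ exceeds $E$ by $\lesssim e^{-k/2}$. On $\Omega_0$, the potentials of $H$ and $H_0$ differ by $\lesssim e^{-k}$. By bracketing, $H_0$ has spectral gap at least $\gamma$. Hence $\|\Phi_0-\phi_0\|\lesssim e^{-k/4}$.

Set $\tau=\pi e^{1.2k}$ and $t=se^{1.2k}$ for $s\in[0,\pi]$. The range of $\tilde F$ is invariant under $H$, and $te^{-k}=s/\varepsilon^2$. So (5), (9), and Duhamel's formula give
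$$\|e^{-it(H-E)}\Phi_0-Fe^{-isA}e_0\|\lesssim e^{-0.1k}.$$
By (6), the norm of $\phi_*$ outside $\Omega_*$ is $\lesssim e^{-k/4}$. Take the inner product with $\phi_*$, and use Step 1 and (7). For large $C_1$,
$$\|e^{-itH}\Phi_0\|_{L^2(\Omega_*)}\ge|\sin s|^L-n^{-2}.$$
The average of $\sin^{2L}s$ over $[0,\pi]$ is $\binom{2L}L4^{-L}\ge1/(2\sqrt L)$. The walk therefore lands in $\Omega_*$ with probability at least $1/n$.

Finally, $\tau$, $1/h$, and the Lipschitz constant $O(1/h)$ are all $\mathrm{poly}(n)$, and the energy is below $1/2$. This proves property 1. ∎
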